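# Counting the Linear Pieces of the Cost–Budget Frontier in Recourse-Constrained Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With finitely many scenarios, the optimal cost of a stochastic linear program with $L$ budget constraints on expected recourse is piecewise linear in the budgets. This paper determines the worst-case order of the number of pieces when the deterministic data are fixed, recourse is complete, the first-stage region is a polytope in $R^n$, and only right-hand sides are random. For $N$ equally likely scenarios the order is $\min\{N^n,N^{L(L+1)/2}\}$. If the objective also contains a recourse function, it is $\min\{N^n,N^{L(L+1)/2}\log N\}$. For arbitrary probabilities it is $N^n$, even with one budget. All three orders are attained with simple recourse.

## 1. INTRODUCTION

A recourse-constrained stochastic linear program seeks the cheapest first-stage decision whose expected second-stage cost stays within a budget. Yakowitz [1] gave an exact penalty algorithm for this model. She closed by calling for a sensitivity analysis in the budget, and by proposing a larger model with several budgets and a recourse function in the objective.

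With $L$ budgets the problem is

$$
(\mathrm P)\qquad \min\ cx\quad\text{s.t.}\quad x\in X\subset R^n,\qquad E[Q_l(x,\tilde\omega_l)]\le b_l,\quad l=1,\dots,L,
$$

where

$$
Q_l(x,\omega)=\min\{q_ly:\ W_ly=\omega-T_lx,\ y\ge0\}.
$$

We write $(\mathrm P^+)$ for the same problem with objective $cx+E[Q_0(x,\tilde\omega_0)]$. In either case the optimal value $v(b)$ is called the *frontier*.

Sampling methods replace each distribution by $N$ equally likely observations. The frontier is then piecewise linear, with one vector of shadow prices for each piece, and a complete sensitivity analysis is a list of these pieces. We ask how long this list can become as the sample grows.

Parametric methods for tracing mean-risk frontiers appear in [2] and [3], and recourse problems with several objectives are treated in [4]. General parametric linear programs can have exponentially many pieces [5], as can parametric network programs [6]. Those examples let the deterministic structure grow, whereas here only the number of scenarios grows.

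In fixed dimension, counting the cells of a hyperplane arrangement gives the bound $O(N^n)$. The closest earlier result is that of Rörig, Witte, and Ziegler [7], who extended a three-dimensional example of Eppstein. They constructed zonotopes in $R^{n+1}$ with $N$ zones that have a planar section with on the order of $N^n$ vertices. In dual form, this shows that the arrangement bound cannot be improved for general sums of absolute values. A related average-case result is Portnoy's bound of order $N\log N$, in probability, on the number of breakpoints in quantile regression [8].

For (P) with rational data and equal probabilities, one can also use the familiar device of counting possible slopes. The prices solve an $L\times L$ linear system whose entries take $O(N)$ values, which gives $O(N^{L^2})$ pieces. This turns out to be the right order only for $L=1$.

Table 1 gives the exact orders under the assumptions of Section 2. To our knowledge they have not been determined before.

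**TABLE 1. Worst-case order of the number of pieces, with $\tau=L(L+1)/2$**

| $N$ scenarios per distribution | $(\mathrm P)$ | $(\mathrm P^+)$ |
|---|---|---|
| Equally likely | $\min\{N^n,N^\tau\}$ | $\min\{N^n,N^\tau\log N\}$ |
| Arbitrary probabilities | $N^n$ | $N^n$ |

Each entry is an upper bound for every problem, up to a constant depending on its deterministic data, and is attained by a simple recourse problem. Thus a sampled problem (P) with one, two, or three budgets has $O(N)$, $O(N^3)$, or $O(N^6)$ pieces, whatever the number of first-stage variables. No rationality or general position is assumed.

Two ideas are borrowed. Lemma 3.1 uses the finiteness of a set of sign patterns, as do the sensitivity theorems of [9] and the bound on scaled projections in [10]. Section 4 composes sawtooth maps, a standard way of multiplying linear pieces [11] that is close in spirit to the construction in [7].

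Section 2 characterizes the pieces of the frontier. Upper bounds are proved in Section 3, and problems attaining them are built in Section 4. Section 5 discusses consequences and limitations.

## 2. DESCRIPTION OF THE FRONTIER

As in [1], assume that $X$ and the dual regions $\Pi_l=\{\pi:\pi W_l\le q_l\}$ are nonempty bounded polyhedra. If $V_l$ is the set of extreme points of $\Pi_l$, then

$$
Q_l(x,\omega)=\max_{\pi\in V_l}\ \pi(\omega-T_lx). \tag{2.1}
$$

Each $\tilde\omega_l$ has a finite list of scenarios, with repetitions allowed. The *deterministic data* are $n$, $L$, $X$, $c$, and the $W_l,T_l,q_l$.

Let $f_0$ be the objective, and let $f_l(x)=E[Q_l(x,\tilde\omega_l)]$ for $l\ge1$. The function

$$
v(b)=\min\{f_0(x):\ x\in X,\ f_l(x)\le b_l,\ l=1,\dots,L\}
$$

is convex, polyhedral, and nonincreasing, with value $+\infty$ at infeasible budgets. Call $\lambda\ge0$ a *price vector* if $v(b)+\lambda b$ is finite and constant on a nonempty open set. The number of pieces of $v$ is the number of price vectors.

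Let $M(\lambda)$ be the set of minimizers over $X$ of the Lagrangian $f_0+\sum_l\lambda_lf_l$. If a positive combination of convex functions is constant on a convex set, each of them is affine there. Hence

$$
f_0\ \text{and every}\ f_l\ \text{with}\ \lambda_l>0\ \text{are affine on}\ M(\lambda). \tag{2.2}
$$

**Lemma 2.1.** *Let $\lambda\ge0$ and $J=\{l:\lambda_l>0\}$. Then $\lambda$ is a price vector if and only if*

$$
Z=\{(f_l(x))_{l\in J}:\ x\in M(\lambda)\}
$$

*has nonempty interior in $R^J$. In particular, $\lambda=0$ is always a price vector.*

**Proof.** If $x$ is optimal for $b$, then $v(b)+\lambda b\ge f_0(x)+\sum_l\lambda_lf_l(x)$. It follows that the minimum of $v(b)+\lambda b$ equals the minimum of the Lagrangian. It is attained at $b$ exactly when some $x\in M(\lambda)$ has $f_l(x)=b_l$ for $l\in J$ and $f_l(x)\le b_l$ for $l\notin J$.

By convexity, $\lambda$ is a price vector exactly when the set of these $b$ has interior. This set is contained in $Z\times R^{L-|J|}$. Since the $f_l$ are bounded on $X$, it contains $Z\times[B,\infty)^{L-|J|}$ for large $B$. ∎

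## 3. UPPER BOUNDS

The proof shows that a small change in the prices affects only a few of the heavily weighted scenarios. The recourse functions with the largest prices can then be treated locally as linear functions, and the argument is repeated on the remaining ones. We first introduce a class of problems that is closed under this operation.

Let $A$ be the finite set of vectors $-\pi T_l$, with $\pi\in V_l$ and $l\ge1$. For $(\mathrm P^+)$, include also the vectors $c-\pi T_0$, $\pi\in V_0$. An *$A$-function* has the form

$$
g(x)=\max_{a\in A'}\,(ax+\beta_a),\qquad \emptyset\ne A'\subseteq A .
$$

By (2.1), the cost of each scenario is an $A$-function. Let $I_g(x)$ be the set of slopes that are *active* at $x$, meaning that they attain the maximum. We say that $g$ *separates* $x$ and $y$ if $I_g(x)\cap I_g(y)=\emptyset$.

Fix a finite set $D=-D$ containing all nonzero differences of elements of $A$ and the rows of a system of inequalities defining $X$. A *$D$-polytope* is a nonempty set of the form $\{x:dx\le\beta_d,\ d\in D\}$. The set $X$ is one. A $D$-polytope has at most $2^{|D|}$ nonempty faces, and each is again a $D$-polytope.

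**Lemma 3.1.** *There is a constant $\kappa$, depending only on $D$, with the following property. Let*

$$
H(z)=\theta z+\sum_iw_ig_i(z),
$$

*where $w_i>0$ and the $g_i$ are $A$-functions. Let $G$ be Lipschitz with constant $\delta$. If $x$ minimizes $H$ and $y$ minimizes $H+G$ over a $D$-polytope $P$, then the $g_i$ that separate $x$ and $y$ have total weight at most $\kappa\delta$.*

**Proof.** Only finitely many sign vectors $(\operatorname{sgn}dh)_{d\in D}$ occur as $h$ ranges over $R^n$. For each, fix a representative $h^*$, scaled so that $|dh^*|\ge1$ whenever $dh^*\ne0$. Let $\kappa$ be the largest norm of a representative.

Let $h^*$ represent $h=y-x$. A constraint of $P$ that is tight at $x$ has $dh\le0$, and hence $dh^*\le0$. Thus $h^*$ is a feasible direction at $x$. Similarly, $-h^*$ is a feasible direction at $y$. The directional derivatives therefore satisfy $H'(x;h^*)\ge0$ and $H'(y;-h^*)\ge-\kappa\delta$. Adding these inequalities gives

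$$
\sum_iw_i\min\{(a'-a)h^*:\ a\in I_{g_i}(x),\ a'\in I_{g_i}(y)\}\le\kappa\delta. \tag{3.1}
$$

For such $a$ and $a'$ we have $ah\le g_i(y)-g_i(x)\le a'h$. Since $a'-a\in D\cup\{0\}$, every minimum in (3.1) is nonnegative. If $g_i$ separates $x$ and $y$, then $a$ is not active at $y$, so $(a'-a)h>0$. The corresponding minimum is then at least 1. ∎

**Lemma 3.2.** *Let $Y$ be a finite subset of a $D$-polytope $P$, let $x\in Y$, and let $\mathcal G$ be a finite list of $A$-functions. Suppose that, for each $y\in Y$, at most $t$ members of $\mathcal G$ separate $x$ and $y$. Then $Y$ can be covered by at most $|A|!\,|A|^{t|D|}$ $D$-polytopes contained in $P$, on each of which all members of $\mathcal G$ are affine.*

**Proof.** Assign to each $y$ an ordering of $A$ along which $a(y-x)$ is nondecreasing. Consider the set $Y'$ of points assigned one particular ordering, and let $a_g$ be the last element of $I_g(x)$ in that ordering.

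If $y\in Y'$ and a slope $a$ of $g$ is active at both $x$ and $y$, then

$$
g(y)=g(x)+a(y-x)\le g(x)+a_g(y-x)\le g(y).
$$

Thus $a_g$ is active at $y$ unless $g$ separates $x$ and $y$.

For $d\in D$, let $y_d$ maximize $dy$ over $Y'$, and put

$$
P'=\{z:\ dz\le dy_d,\ d\in D\}.
$$

Then $Y'\subseteq P'\subseteq P$. For all but at most $t|D|$ members $g$, the slope $a_g$ is active at every $y_d$. Take such a $g$ and another slope $a$ of $g$. The piece with slope $a$ minus the piece with slope $a_g$ is largest over $P'$ at $y_d$, where $d=a-a_g$, and it is nonpositive there. Hence $a_g$ is active throughout $P'$.

Prescribing an active slope for each remaining member covers $P'$ by at most $|A|^{t|D|}$ $D$-polytopes of the required kind. ∎

Fix $N\ge2$. An *$N$-sum* is a function $F=\sum_iw_ig_i$, given with its list of terms, in which the $g_i$ are $A$-functions, $w_i\ge1$, and $\sum_iw_i\le N$. It is Lipschitz with constant $N\max_{a\in A}\|a\|$.

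A *$(k,m)$-system* consists of a $D$-polytope $P$, a linear space $U$ of row vectors with $\dim U\le k$, and $N$-sums $F_1,\dots,F_m$. A point is *efficient* if it minimizes

$$
\theta x+\sum_{l=1}^m\lambda_lF_l(x) \tag{3.2}
$$

over $P$ for some $\theta\in U$ and some $\lambda_1,\dots,\lambda_m>0$. The *type* of $x\in P$ records the smallest face of $P$ containing $x$, together with $I_g(x)$ for every term $g$ of every $F_l$.

Let $\Phi(k,m)$ be the largest number of types of efficient points in a $(k,m)$-system, and put

$$
\nu(k,m)=k+(k+1)+\dots+(k+m-1),\qquad \nu(k,0)=0.
$$

Below, $C$ denotes constants depending only on $A$, $D$, $k$, and $m$.

**Lemma 3.3.** *For $k\ge1$ we have $\Phi(k,m)\le CN^{\nu(k,m)}$. For $k=0$ we have $\Phi(0,m)\le CN^{\nu(0,m)}\log N$.*

**Proof.** We use induction on $m$, for all $k$ at once. When $m=0$, a type is a face, so $\Phi(k,0)\le2^{|D|}$.

Let $m\ge1$. Choose one efficient point $y$ of each type that has one, together with parameters $(\theta,\lambda)$ for which it minimizes (3.2). At the cost of a factor $2^{|D|}m!$, we may assume that all chosen points lie in the relative interior of one face $\Gamma$ and that all have $\lambda_1\ge\dots\ge\lambda_m$.

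*Step 1. (Group the points by scale.)* For each point, let $j$ be the least index such that $j=m$ or $\lambda_{j+1}\le\lambda_j/N$. For $l<j$, let $r_l$ be the power of 2 satisfying

$$
r_l/2\le\lambda_l/\lambda_{l+1}<r_l .
$$

Then $2\le r_l\le2N$. Consider the points with given values of $j,r_1,\dots,r_{j-1}$. Put $\rho_l=r_l\cdots r_{j-1}$, with $\rho_j=1$, and rescale each $(\theta,\lambda)$ so that $\lambda_1=\rho_1$. This gives

$$
\rho_l\le\lambda_l\le2^m\rho_l\quad(l\le j),\qquad \lambda_l\le2^m/N\quad(l>j). \tag{3.3}
$$

*Step 2. (Divide each group into classes.)* Let $\bar\theta$ be the orthogonal projection of $\theta$ onto the linear space parallel to $\Gamma$. The point $y$ minimizes $\bar\theta x+\sum_l\lambda_lF_l(x)$ over $\Gamma$. Since $y$ is relatively interior, $-\bar\theta$ is a feasible direction, and the Lipschitz bound on the $F_l$ gives $\|\bar\theta\|\le CN\rho_1$. Moreover, $\bar\theta$ lies in the projection of $U$, which has dimension at most $k$.

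By (3.3), the vectors $(\bar\theta,N\lambda_2,\dots,N\lambda_m)$ can therefore be divided into at most

$$
C(N\rho_1)^k\prod_{l=2}^j(N\rho_l)=CN^{k+j-1}\prod_{l=1}^{j-1}r_l^{\,k+l-1} \tag{3.4}
$$

classes of diameter at most 1.

*Step 3. (Bound one class.)* Let $x$ and $y$ be points of the same class. They have the same $\lambda_1$, and their other multipliers differ by at most $1/N$. Their objectives on $\Gamma$ thus differ by a function with Lipschitz constant at most $C$. By (3.3), each term of $F_1,\dots,F_j$ has weight at least 1 in these objectives. Lemma 3.1 shows that at most $C$ of those terms separate $x$ and $y$.

By Lemma 3.2, the class is covered by at most $C$ $D$-polytopes $P'\subseteq\Gamma$ on which all those terms are affine. On one such $P'$, write $F_l(z)=\gamma_lz+\text{constant}$ for $l\le j$. The points of the class that lie in $P'$ are efficient for the $(k+j,m-j)$-system

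$$
P',\qquad U+\operatorname{span}\{\gamma_1,\dots,\gamma_j\},\qquad F_{j+1},\dots,F_m .
$$

The type of a point in this system determines its original type. Indeed, whether a nonnegative affine function on $P'$ vanishes at a point depends only on the smallest face of $P'$ containing that point. This applies to the slacks of the constraints of $P$. It also applies to the difference between a term of $F_1,\dots,F_j$ and any one of its pieces. Hence the class has at most $C\,\Phi(k+j,m-j)$ points.

*Step 4. (Sum over the scales.)* The sum of $r^s$ over the powers of 2 in $[2,2N]$ is $O(N^s)$ for $s\ge1$ and $O(\log N)$ for $s=0$. A zero exponent occurs in (3.4) only when $k=0$ and $l=1$. Also,

$$
k+j-1+\sum_{l=1}^{j-1}(k+l-1)=\nu(k,j).
$$

Therefore

$$
\Phi(k,m)\le C\sum_{j=1}^mN^{\nu(k,j)}\,\Phi(k+j,m-j)
$$

for $k\ge1$, and the same holds with an additional factor $\log N$ for $k=0$. Since $k+j\ge1$, the induction hypothesis introduces no further logarithm. The identity $\nu(k,j)+\nu(k+j,m-j)=\nu(k,m)$ completes the proof. ∎

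**Theorem 3.1.** *Under the assumptions of Section 2, suppose that each distribution has at most $S$ scenarios, each of probability at least $1/N$, where $N\ge2$. Let $\tau=L(L+1)/2$. The number of pieces of the frontier is at most*

$$
C\min\{S^n,N^\tau\}\quad\text{for }(\mathrm P),\qquad C\min\{S^n,N^\tau\log N\}\quad\text{for }(\mathrm P^+),
$$

*where $C$ depends only on the deterministic data.*

**Proof.** It suffices to count the price vectors with a given support $J$. For (P), use the $(1,|J|)$-system with $P=X$, $U=\operatorname{span}\{c\}$, and the $N$-sums $Nf_l$, $l\in J$. For $(\mathrm P^+)$, use the $(0,|J|+1)$-system with $P=X$, $U=\{0\}$, and the $N$-sums $Nf_l$, $l\in J\cup\{0\}$.

For each price vector $\lambda$ with support $J$, choose $x_\lambda$ in the relative interior of $M(\lambda)$. This point is efficient. We claim that distinct price vectors give distinct types.

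Suppose $x_\lambda$ and $x_{\lambda'}$ have the same type. The type determines the normal cone of $X$ and the subdifferential of every term. Thus the optimality condition for $\lambda'$ also holds at $x_\lambda$. By (2.2), the Lagrangian for $\lambda'$ is affine on $M(\lambda)$. It is minimized at a relative interior point of that set, so it is constant there. Hence $\sum_{l\in J}(\lambda_l-\lambda_l')f_l$ is constant on $M(\lambda)$, and Lemma 2.1 gives $\lambda=\lambda'$.

The bounds in $N$ now follow from Lemma 3.3, since $\nu(1,L)=\nu(0,L+1)=\tau$.

Finally, the type of a point is determined by its position relative to at most $CS$ hyperplanes. These are the constraints of $X$ and the hyperplanes on which two pieces of one term agree. They divide $R^n$ into at most $CS^n$ relatively open cells, which gives the bounds in $S$. ∎

The proof uses only that the scenario costs are $A$-functions and that $X$ is a $D$-polytope. It therefore covers a common mean-risk model as well.

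**Corollary 3.1.** *Fix $0<\alpha<1$, and let $Y(x)=cx+Q_0(x,\tilde\omega_0)$, with $N\ge2$ equally likely scenarios. Under the assumptions of Section 2, the function*

$$
b\mapsto\min\{E[Y(x)]:\ x\in X,\ \mathrm{CVaR}_\alpha(Y(x))\le b\}
$$

*has $O(N\log N)$ pieces, with a constant depending only on $\alpha$ and the deterministic data.*

**Proof.** By [12], $\mathrm{CVaR}_\alpha(Y)=\min_tE[\max\{t,\ t+(Y-t)/(1-\alpha)\}]$, and the minimum is attained at an $\alpha$-quantile of $Y$. Append $t$ to the first-stage variables, restricted to a compact interval containing all values of $Y(x)$, $x\in X$. The resulting sets $A$ and $D$ depend on neither the scenarios nor that interval. ∎

## 4. PROBLEMS THAT ATTAIN THE BOUNDS

All problems in this section have $X=[0,1]^n$ and use one simple recourse function. Let the rows of $T$ be all vectors in $\{0,1,-1\}^n$ with one or two nonzero entries, and set

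$$
Q(x,\omega)=\min\Big\{\sum_iy_i^+:\ y^+-y^-=\omega-Tx,\ y^\pm\ge0\Big\}=\sum_i(\omega-Tx)_i^+ . \tag{4.1}
$$

Its dual region is a unit cube, so the assumptions of Section 2 hold.

A *hinge* is a function $(dx-\beta)^+$, where $d$ is a row of $T$. A hinge with $\beta=2$ vanishes on $X$ and can be used as padding. Consequently, on $X$, any sum of hinges that uses each $d$ at most $N$ times equals $N\,E[Q(x,\tilde\omega)]$ for some list of $N$ equally likely scenarios.

Let $N\ge4$ be an integer, $K=\lfloor N/2\rfloor$, and $\ell_s=N^{-s}$. A *chain of length $r$* consists of variables $u\in[0,1]^r$ and the functions

$$
G_s(u)=\sum_{i=0}^{N-1}\big(u_s-(-1)^iu_{s+1}-2\lceil i/2\rceil\ell_s\big)^+\quad(s<r),\qquad
G_r(u)=\sum_{i=1}^{N-1}(u_r-i\ell_r)^+ .
$$

Given weights $w_1,\dots,w_r>0$ and a number $t\ge0$, define

$$
t_1=t,\qquad t_{s+1}=\operatorname{dist}(t_s,2w_s\mathbb Z)\quad(s<r).
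$$

Call $t$ *critical* for these weights if $t_s<Nw_s$ for every $s$ and $t_r\in w_r\mathbb Z$.

**Lemma 4.1.** *If $t$ is critical, then the minimizers of $\sum_sw_sG_s(u)-tu_1$ over $[0,1]^r$ include a segment on which $u_1$ is not constant. If also $r\ge2$ and $i_1=\lfloor t/w_1\rfloor$ is even, then $G_1(u)-i_1u_1$ is constant on that segment.*

**Proof.** Put $i_s=\lfloor t_s/w_s\rfloor\in\{0,\dots,N-1\}$, and consider the points satisfying

$$
i_s\ell_s\le u_s\le(i_s+1)\ell_s\quad(s\le r),\qquad u_{s+1}=\operatorname{dist}(u_s,2\ell_s\mathbb Z)\quad(s<r). \tag{4.2}
$$

The map $u_s\mapsto u_{s+1}$ is an affine bijection from the $s$th interval onto $[0,\ell_s]$, which contains the next interval. Thus (4.2) defines a segment in $[0,1]^r$ along which every coordinate varies.

Fix $s<r$. Along the sawtooth $u_{s+1}=\operatorname{dist}(u_s,2\ell_s\mathbb Z)$, the argument of the $i$th hinge of $G_s$ is nondecreasing in $u_s$ and vanishes on $[i\ell_s,(i+1)\ell_s]$. On the segment, it is therefore nonnegative for $i<i_s$, zero for $i=i_s$, and nonpositive for $i>i_s$.

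Give these three groups of hinges the multipliers $1$, $t_s/w_s-i_s$, and $0$, respectively. Writing $e_s$ for the unit vectors, we obtain at every point of the segment the subgradient

$$
(t_s/w_s)\,e_s-\operatorname{dist}(t_s/w_s,2\mathbb Z)\,e_{s+1}
$$

of $G_s$. Hence $t_se_s-t_{s+1}e_{s+1}$ is a subgradient of $w_sG_s$. Likewise, $w_ri_re_r=t_re_r$ is a subgradient of $w_rG_r$. These vectors sum to $te_1$, which proves optimality.

If $i_1$ is even, the coefficients of $u_2$ cancel in the first $i_1$ hinges of $G_1$. This proves the last assertion. ∎

**Lemma 4.2.** *If $w_s\ge Kw_{s+1}$ for all $s<r$, then there are at least $(K-1)^r$ critical values $t\ge Kw_1$.*

**Proof.** For $r=1$, take $t=iw_1$ with $K\le i<2K$. For $r>1$, choose $t_r=iw_r$ with $1\le i<K$, so that $0<t_r<w_{r-1}$, and work backward.

Given $t_{s+1}\in(0,w_s)$, each interval $(iw_s,(i+1)w_s)$ contains exactly one $t_s$ with $\operatorname{dist}(t_s,2w_s\mathbb Z)=t_{s+1}$. For $s>1$, choose any $0\le i<K$, which keeps $t_s$ in $(0,w_{s-1})$. For $s=1$, choose any $K\le i<2K$. Every resulting $t_1$ is critical. Different choices give different values, because $t_1$ determines the whole sequence. ∎

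In the following theorems, $\gamma$ is a positive constant depending only on $n$ and $L$. As before, $\tau=L(L+1)/2$.

**Theorem 4.1.** *Let $cx=-x_1$, and let every $Q_l$ be given by (4.1). For every integer $N\ge4$, there are distributions with $N$ equally likely scenarios for which the frontier of* (P) *has at least $\gamma N^{\min\{n,\tau\}}$ pieces.*

**Proof.** Surplus variables can be left unused, and surplus constraints can be given $f_l=0$. We may therefore assume $L\le n\le\tau$. Choose integers $n_j$ with $1\le n_j\le L-j+1$ and $\sum_{j=1}^Ln_j=n$. Divide $x$ into chains $u^1,\dots,u^L$ of these lengths, with $u_1^1=x_1$, and let $G_s^j$ denote the functions of chain $j$.

Form sums of hinges $F_1,\dots,F_L$ by placing $G_s^j$ in $F_{j+s-1}$ and, for $j\ge2$, placing the hinge $(1-u_1^j)^+$ in $F_{j-1}$. Each sum uses each direction at most $N$ times, so $f_l=F_l/N$ is realized by $N$ equally likely scenarios.

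For $\mu_0,\dots,\mu_L>0$, put $\lambda_l=N\mu_l/\mu_0$. Apart from a constant, $\mu_0$ times the Lagrangian is

$$
\sum_{j=1}^L\Big[\sum_{s=1}^{n_j}\mu_{j+s-1}G_s^j(u^j)-\mu_{j-1}u_1^j\Big]. \tag{4.3}
$$

Set $\mu_L=1$. For $j=L,\dots,1$ in turn, choose $\mu_{j-1}\ge K\mu_j$ to be critical for the weights $\mu_j,\dots,\mu_{j+n_j-1}$. By Lemma 4.2, this can be done in at least $(K-1)^n$ ways, and they give distinct vectors $\lambda$.

For each such $\lambda$, Lemma 4.1 shows that $M(\lambda)$ contains a product of $L$ segments. By (2.2), all the $f_l$ are affine on this product. Motion along the $j$th segment changes $f_{j-1}$ and leaves $f_0,\dots,f_{j-2}$ unchanged. Thus $(f_0,\dots,f_{L-1})$ has a nonsingular triangular matrix and is injective on the product.

Since $f_0+\sum_l\lambda_lf_l$ is constant there, $(f_1,\dots,f_L)$ is injective as well. Its image has interior in $R^L$, so $\lambda$ is a price vector by Lemma 2.1. ∎

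For example, with two budgets and three variables the construction is

$$
\begin{aligned}
Nf_1(x)&=1-x_3+\sum_{i=0}^{N-1}\big(x_1-(-1)^ix_2-2\lceil i/2\rceil/N\big)^+,\\
Nf_2(x)&=\sum_{i=1}^{N-1}\big[(x_2-i/N^2)^++(x_3-i/N)^+\big].
\end{aligned}
$$

All integers with $1\le\mu_1<N$ and $1\le\mu_0<N\mu_1$ meet the criticality conditions. They give about $N^3/2$ price vectors $(N\mu_1/\mu_0,\ N/\mu_0)$.

Theorem 4.1 also applies to $(\mathrm P^+)$, since $Q_0$ can be made to vanish on $X$. It matches the upper bound when $n\le\tau$. One more variable produces the logarithm.

**Theorem 4.2.** *Let $n>\tau$ and $c=0$, and let every $Q_l$ be given by (4.1). For every integer $N\ge4$, there are distributions with $N$ equally likely scenarios for which the frontier of $(\mathrm P^+)$ has at least $\gamma N^\tau\log N$ pieces.*

**Proof.** For $j\ge2$, take chain $j$ of length $L-j+1$ and place its hinges as before. Give chain 1 length $L+1$. Place $G_s^1$ in $F_{s-1}$, and place $N$ copies of $(1-u_1^1)^+$ in $F_1$. This uses $\tau+1$ variables.

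Let $f_l=F_l/N$ for $0\le l\le L$, and let $\lambda_l=\mu_l/\mu_0$. Apart from a constant, $N\mu_0$ times the Lagrangian is (4.3) with its first bracket replaced by

$$
\sum_{s=1}^{L+1}\mu_{s-1}G_s^1(u^1)-N\mu_1u_1^1 .
$$

Set $\mu_L=1$. For $j=L,\dots,2$, choose any integer $\mu_{j-1}$ with $K\mu_j\le\mu_{j-1}<N\mu_j$. There are at least $K^{L-j+1}$ choices at step $j$, and $\mu_1\ge K^{L-1}$. Each $\mu_{j-1}$ is critical for the weights $\mu_j,\dots,\mu_L$. Indeed, all the $t_s$ are integers, the last weight is 1, and $t_{s+1}\le w_s<Nw_{s+1}$.

Next choose an even integer $i$ and an integer $z$ such that

$$
2\le i<N,\qquad 0\le z<\frac{N\mu_1}{i+1},
$$

and set $\mu_0=(N\mu_1-z)/i$. Then

$$
N\mu_1=i\mu_0+z,\qquad 0\le z<\mu_0. \tag{4.4}
$$

For chain 1 we have $t_1=N\mu_1<N\mu_0$, and $t_2=z$ is an integer less than $N\mu_1$. As above, it follows that $N\mu_1$ is critical for $\mu_0,\dots,\mu_L$. By the last assertion of Lemma 4.1, $f_0$ is not constant on the segment of chain 1. The triangular argument in Theorem 4.1 therefore shows that $\lambda$ is a price vector.

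Equation (4.4) determines $i$ and $z$ from $\mu_0$ and $\mu_1$, so all these price vectors are distinct. Their number is at least

$$
K^{L(L-1)/2}\sum_{\substack{2\le i<N\\ i\ \mathrm{even}}}\frac{NK^{L-1}}{i+1}\ \ge\ \gamma N^\tau\log N.\qquad∎
$$

The last construction shows that, for (P) with one budget, Theorem 3.1 is sharp jointly in the number of scenarios and the smallest probability.

**Theorem 4.3.** *Let $L=1$ and $cx=-x_1$, and let $Q_1$ be given by (4.1). For all $S,N\ge2$, there is a distribution with at most $S$ scenarios, each of probability at least $1/N$, for which the frontier of* (P) *has at least $\gamma\min\{S^n,N\}$ pieces.*

**Proof.** Here let $K$ be the largest integer with $2Kn\le S$ and $4K^n\le N$. If $K<2$, then $\min\{S^n,N\}$ is bounded in terms of $n$, and one piece suffices.

Otherwise, form one chain of length $n$, with $2K$ in place of $N$ in its definition, and take $w_s=K^{n-s}$. Give each hinge of $G_s$ its own scenario, with probability $w_s/\bar w$, where $\bar w$ is the total weight of all hinges. There are at most $2Kn\le S$ scenarios. Also $\bar w\le4K^n\le N$, so each probability is at least $1/N$.

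Now $f_1=\sum_sw_sG_s/\bar w$. For critical $t>0$, Lemma 4.1 gives a segment in $M(\bar w/t)$ on which $f_0$, and hence $f_1$, is not constant. Thus $\bar w/t$ is a price by Lemma 2.1. Lemma 4.2 supplies at least $(K-1)^n$ such values. ∎

Taking $N=S^n$, and making any other recourse functions vanish on $X$, gives the lower bounds in the second row of Table 1.

## 5. CONCLUSIONS AND EXTENSIONS

For fixed deterministic data and equally likely right-hand-side scenarios, the size of the frontier grows with an exponent that is bounded in terms of the number of budgets alone. The best such bound is $L(L+1)/2$, with one additional logarithm when the objective contains a recourse function.

With one budget, the method of Eisner and Severance [13] recovers a frontier from a number of weighted-sum problems proportional to its number of pieces. A sampled problem (P) can therefore be solved for all values of $b$ by solving $O(N)$ ordinary two-stage programs. For $(\mathrm P^+)$, $O(N\log N)$ such programs suffice.

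With several budgets in (P), growth beyond $N^L$ comes from widely different prices. Suppose that only price vectors whose nonzero components have ratios below a fixed constant are counted. For large $N$, only $j=m$ and boundedly many values of the $r_l$ occur in the proof of Lemma 3.3. Then (3.4) gives $O(N^L)$ price vectors.

The algorithm of [1] extends to a random technology matrix, but the bounds for equally likely scenarios do not. Replace each scenario $\omega_i$ of probability $p_i$ in Theorem 4.3 by the pair $(p_i\omega_i,p_iT)$, and make these pairs equally likely. By homogeneity, $f_1$ changes only by a constant factor. Thus $S$ equally likely scenarios with bounded random technology matrices can give on the order of $S^n$ pieces.

The constants in Section 3 are large, and no attempt has been made to reduce them. Some exponential dependence on the size of the deterministic problem is unavoidable, since ordinary parametric linear programming is a special case [5]. Finally, the scenarios in Section 4 are chosen for each $N$. The upper bounds hold for every sample, but the typical size of the frontier for independent observations from a fixed density is not determined here.

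## REFERENCES

1. D. S. Yakowitz, An exact penalty algorithm for recourse-constrained stochastic linear programs, *Appl. Math. Comput.* 49:39–62 (1992).
2. A. Ruszczyński and R. J. Vanderbei, Frontiers of stochastically nondominated portfolios, *Econometrica* 71:1287–1297 (2003).
3. S. Ahmed, Convexity and decomposition of mean-risk stochastic programs, *Math. Programming* 106:433–446 (2006).
4. A. H. Hamel and A. Löhne, Multi-objective stochastic linear programming with recourse and flexible decision making, arXiv:2407.04602 (2024).
5. K. G. Murty, Computational complexity of parametric linear programming, *Math. Programming* 19:213–219 (1980).
6. P. J. Carstensen, Complexity of some parametric integer and network programming problems, *Math. Programming* 26:64–75 (1983).
7. T. Rörig, N. Witte, and G. M. Ziegler, Zonotopes with large 2D-cuts, *Discrete Comput. Geom.* 42:527–541 (2009).
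8. S. Portnoy, Asymptotic behavior of the number of regression quantile breakpoints, *SIAM J. Sci. Statist. Comput.* 12:867–883 (1991).
9. W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Programming* 34:251–264 (1986).
10. G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112:189–193 (1989).
11. G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio, On the number of linear regions of deep neural networks, in *Advances in Neural Information Processing Systems 27*, 2014.
12. R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *J. Banking Finance* 26:1443–1471 (2002).
13. M. J. Eisner and D. G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, *J. Assoc. Comput. Mach.* 23:619–635 (1976).
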